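\documentclass[wcp]{jmlr}

\usepackage{amsmath,amssymb,url}

\title{Stacked conformal prediction from a single shuffle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the approximate marginal validity of stacked conformal prediction, a result due to Marques F.\ (2025). The shuffle that creates the folds also puts the future pair at a uniformly random position, independent of the shuffled list of conformity scores, so that coverage follows from a count and a union bound. The original bound is recovered without requiring symmetric base-learners or folds of equal size.
\end{abstract}

\begin{keywords}
Conformal prediction, stacking, random folds, exchangeability, marginal validity.
\end{keywords}

\section{Introduction}\label{sec:intro}

Conformal prediction \citep{vovk2005} turns a predictive model into prediction sets with finite-sample coverage, usually at the price of either refitting the model for each candidate response or setting data aside for calibration. \citet{marques} avoids both costs for the base-learners of a stacked ensemble \citep{wolpert,breiman} by refitting only its meta-learner. His main result, Proposition 3 of that paper, bounds the coverage of this procedure by comparing it with an oracle stack that has access to the future pair. The proof shows that the oracle is equivariant under a joint relabeling of data and folds, deduces that the second-level pairs and then the conformity scores are exchangeable, and applies a lemma on exchangeable order statistics. General versions of this route, from equivariance to coverage, are developed by \citet{kuchibhotla}, by \citet{dobriban} and, for randomized scores, by \citet{sornwanee}.

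In this note, we bypass that route by reading the stack in the order in which its folds were dealt. In this order the folds are fixed, the scores are a function of the shuffled sample alone, and the future pair occupies an independent, uniformly random position. The underlying device is not new. Viewing the future pair as a random draw from a fixed collection is basic to \citet{vovk2005}, and independent random relabeling of exchangeable data is a familiar tool in permutation testing \citep{ramdas}. The closest precedent is \citet[Section 3.2]{barber}, who accommodate nonsymmetric algorithms by swapping the test point into a random position, and who remark that a uniform permutation of the data would restore symmetry. Our contribution is to observe that the stack already contains such a permutation, and that it yields the coverage bound directly, with no symmetry to be verified along the way for the folds or the base-learners.

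The note is arranged as follows. Section \ref{sec:symm} defines the oracle stack and states its exact validity. Section \ref{sec:feasible} states the main result, for the stack that can be computed in practice. Section \ref{sec:reuse} collects by-products of the argument, and Section \ref{sec:concl} compares it with the original one. The proofs are in the Appendix and rely on no outside result.

\section{Symmetric stack}\label{sec:symm}

Let $(X_1,Y_1),\dots,(X_{n+1},Y_{n+1})$ be random pairs in $\mathbb{R}^d\times\mathbb{R}$, the last one being the future pair, and let $T$ be the matrix that has these pairs as its rows. The data are exchangeable: $qT$ is distributed as $T$ for each $(n+1)\times(n+1)$ permutation matrix $q$. Folds are created by a uniformly distributed permutation matrix $Q$, independent of $T$. All functions below are measurable, and probabilities refer to the data and the folds jointly.

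Call $W=QT$ the \textit{shuffled sample}, and let $\sigma(i)$ be the row of $W$ to which unit $i$ is moved, so that $Q_{\sigma(i),i}=1$. Cut the row numbers $1,\dots,n+1$ into $K\geq 2$ fixed, nonempty, consecutive blocks, and let $b(j)$ be the number of the block containing $j$. Unit $i$ belongs to fold $\phi(i)=b(\sigma(i))$. Deleting the $k$-th block of rows from $Q$ and from $W$ leaves matrices $Q_{\setminus k}$ and $W_{\setminus k}=Q_{\setminus k}T$. Writing $\hat\mu(A,x)\in\mathbb{R}^M$ for the predictions at $x$ of $M$ base-learners trained on the rows of $A$, the out-of-fold predictions are
\[
  Z_i=\hat\mu\!\left(Q_{\setminus\phi(i)}T,X_i\right), \qquad i=1,\dots,n+1.
\]
This is the symmetric stack of \citet{marques}, who assumes in addition that the blocks have equal size and that $\hat\mu(A,x)$ ignores the order of the rows of $A$. We use neither assumption.

For a candidate response $y\in\mathbb{R}$, a meta-learner $\hat\psi^{(y)}:\mathbb{R}^M\to\mathbb{R}$ is fitted to the pairs $(Z_1,Y_1),\dots,(Z_n,Y_n),(Z_{n+1},y)$ by a method that ignores their order. A conformity function $\rho:\mathbb{R}\times\mathbb{R}\to\mathbb{R}$ then gives the scores
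\[
  R_i^{(y)}=\rho\!\left(Y_i,\hat\psi^{(y)}(Z_i)\right) \quad (i\leq n),
  \qquad
  R_{n+1}^{(y)}=\rho\!\left(y,\hat\psi^{(y)}(Z_{n+1})\right).
\]
Fix $0<\alpha<1$ with $\ell=\lceil(1-\alpha)(n+1)\rceil\leq n$, let $r^{(y)}$ be the $\ell$-th smallest of $R_1^{(y)},\dots,R_n^{(y)}$, counted with multiplicity, and put
\[
  C^{(\alpha)}_{n+1}=\left\{y\in\mathbb{R}:R_{n+1}^{(y)}\leq r^{(y)}\right\}.
\]
We drop the superscript $(y)$ when $y=Y_{n+1}$. The first result, proved in the Appendix, is Proposition 2 of \citet{marques}.

\begin{proposition}\label{prop:exact}
The symmetric stack satisfies
\[
  \Pr\!\left(Y_{n+1}\in C^{(\alpha)}_{n+1}\right)=\Pr(R_{n+1}\leq r)\geq 1-\alpha.
\]
\end{proposition}

\section{Feasible stack}\label{sec:feasible}

The base-learners of Section \ref{sec:symm} use the unknown response $Y_{n+1}$. In the \textit{feasible stack} they see only the $n$ observed pairs: $\tilde Z_1,\dots,\tilde Z_n$ are out-of-fold predictions within that sample, and $\tilde Z_{n+1}$ is the prediction at $X_{n+1}$ of base-learners fitted to all of it. Replacing each $Z_i$ by $\tilde Z_i$ in the meta-learner and in the scores defines $\tilde R_i^{(y)}$, $\tilde r^{(y)}$, and
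\[
  \tilde C^{(\alpha)}_{n+1}=\left\{y\in\mathbb{R}:\tilde R_{n+1}^{(y)}\leq\tilde r^{(y)}\right\}.
\]
The two stacks are defined on one probability space, and their folds may be coupled in any way. The main result, also proved in the Appendix, is Proposition 3 of \citet{marques}, with the same stability condition and the same bound.

\begin{proposition}\label{prop:main}
Suppose that $\epsilon>0$ and $\delta\geq 0$ satisfy
\begin{equation}\label{eq:stable}
  \Pr\!\left(\max\left\{|\tilde R_{n+1}-R_{n+1}|,\,|\tilde r-r|\right\}<\epsilon/2\right)\geq 1-\delta,
\end{equation}
and let $h(\epsilon)=\Pr(r-\epsilon<R_{n+1}\leq r)$. Then
\[
  \Pr\!\left(Y_{n+1}\in\tilde C^{(\alpha)}_{n+1}\right)\geq 1-\alpha-\delta-h(\epsilon).
\]
\end{proposition}

\section{Reusing the shuffle}\label{sec:reuse}

Exchangeability at the second level, which is Proposition 1 of \citet{marques}, plays no part in our proof of coverage. It does follow from the same observation, as shown at the end of the Appendix, so all three results of that paper are recovered.

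\begin{proposition}\label{prop:exch}
The matrix $U$ with rows $(Z_1,Y_1),\dots,(Z_{n+1},Y_{n+1})$ has the same distribution as $\Pi U$, for every permutation matrix $\Pi$.
\end{proposition}

The proof of Proposition \ref{prop:exact} uses just one property of the stack: the scores, listed in shuffled order, are a function of $W$. The proof of Proposition \ref{prop:main} uses just that proposition and \eqref{eq:stable}. Both results therefore hold for an order-dependent meta-learner, provided that it receives its pairs in shuffled order. They also hold for the normalized residuals in Algorithm 2 of \citet{marques}, whenever these are well defined, since they come from two least squares fits to the whole second-level sample.

Randomized base-learners need no data-dependent choice of seeds. Give each method a seed for each fold, the collection of seeds being independent of $(T,Q)$. With the seeds fixed, the shuffled scores are again a function of $W$. Hence Proposition \ref{prop:exact} holds conditionally on the seeds, and therefore on average.

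\section{Concluding remarks}\label{sec:concl}

The original proof is already elementary. Writing $U=g(T,Q)$, it consists of five steps: the identity $\Pi g(T,Q)=g(\Pi T,Q\Pi^{-1})$; the equality in distribution of $(T,Q)$ and $(\Pi T,Q\Pi^{-1})$; the passage from exchangeable pairs to exchangeable scores; the lemma on exchangeable order statistics; and the comparison of the two stacks.

Here the first four steps give way to the independence of $QT$ and $Q$, followed by a count. We never compare two runs of the stack on relabeled data, and we do not need to show that anything built from the data is exchangeable. What remains of the lemma is the deterministic fact that at least $\ell$ entries of a list do not exceed its $\ell$-th smallest entry. The fifth step is the idea of \citet{marques}, which we have only condensed into one inclusion of events. As in that paper, the stability condition \eqref{eq:stable} is a hypothesis, to be checked for the learners at hand.

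\appendix

\section*{Appendix: Proofs}

\renewcommand{\proofname}{Proof of Proposition \ref{prop:exact}}

\begin{proof}
Given $Q=q$, the shuffled sample $W=qT$ has the distribution of $T$, whatever the value of $q$. So $W$ is independent of $Q$.

The unit in row $j$ of $W$, say $(X'_j,Y'_j)$, has the second-level pair
\begin{equation}\label{eq:row}
  \left(\hat\mu\!\left(W_{\setminus b(j)},X'_j\right),\,Y'_j\right),
\end{equation}
which depends on $W$ alone. These $n+1$ pairs determine $\hat\psi$, so the list $S$ of scores in shuffled order, defined by $S_{\sigma(i)}=R_i$, also depends on $W$ alone. Thus $R_{n+1}=S_J$, where $J=\sigma(n+1)$ is uniform on $\{1,\dots,n+1\}$ and, being a function of $Q$, independent of $S$.

Let $s$ be the $\ell$-th smallest entry of $S$. Then $s\leq r$, since deleting $S_J$ from the list cannot lower its $\ell$-th smallest entry. Given $S$, at least $\ell$ of the $n+1$ equally likely values of $J$ satisfy $S_J\leq s$. Hence
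\[
  \Pr(R_{n+1}\leq r)\geq\Pr(S_J\leq s)\geq\frac{\ell}{n+1}\geq 1-\alpha.
\]
\end{proof}

\renewcommand{\proofname}{Proof of Proposition \ref{prop:main}}

\begin{proof}
Let $E$ be the event in \eqref{eq:stable}. On $E$ we have $\tilde R_{n+1}-\tilde r<R_{n+1}-r+\epsilon$, and so
\[
  \{R_{n+1}\leq r\}\subseteq\{\tilde R_{n+1}\leq\tilde r\}\cup E^c\cup\{r-\epsilon<R_{n+1}\leq r\}.
\]
Proposition \ref{prop:exact} and the union bound give $1-\alpha\leq\Pr(Y_{n+1}\in\tilde C^{(\alpha)}_{n+1})+\delta+h(\epsilon)$.
\end{proof}

This completes the proof of the main result. It remains to verify the by-product stated in Section \ref{sec:reuse}.

\renewcommand{\proofname}{Proof of Proposition \ref{prop:exch}}

\begin{proof}
The rows of $V=QU$ are the pairs \eqref{eq:row}, so $V$ is independent of $Q$. Each of $U=Q^{-1}V$ and $\Pi U=(\Pi Q^{-1})V$ is thus obtained by applying to $V$ a uniform permutation matrix independent of $V$, and the two have the same distribution.
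\end{proof}

\end{document}
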